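# Hessian-independent step-size acceleration for directional discrete-gradient methods in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chebyshev steps accelerate gradient descent on quadratics using only bounds on the spectrum. We ask whether the cyclic Itoh–Abe method, which on quadratics is point SOR with variable relaxation parameters in $(0,2)$, has such a schedule. In every fixed dimension $n\ge2$ it does, up to logarithms. We construct positive steps, depending only on $n$ and $\kappa$, that halve the energy-norm error within $C_n\sqrt\kappa(\log\kappa)^{n-2}$ sweeps for all Hessians with spectrum in $[1/\kappa,1]$. No ordering property of the matrix is assumed, no momentum is used, and no update increases the objective. Our constant $C_n$ is doubly exponential in $n$. It becomes polynomial if the diagonally scaled Hessian has a bounded number of eigenvalues below a fixed threshold. Logarithms are unavoidable: in three dimensions the optimal number of sweeps has exact order $\sqrt\kappa\log\kappa$, and the necessary power of the logarithm tends to infinity with $n$. In fixed dimension they disappear when the Hessian is known up to a fixed factor.

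**Keywords:** Discrete gradient, Itoh–Abe method, Successive overrelaxation, Chebyshev acceleration, Minimax complexity

**MSC Classification:** 65K05, 65F10, 90C25

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}V(x),\qquad n\ge 2,$$

where $V$ is a positive definite quadratic with Hessian $H$. Smooth convex objectives are treated in Section 4.4.

If the spectrum of $H$ lies in $[1/\kappa,1]$, gradient descent with Chebyshev steps halves the error in $O(\sqrt\kappa)$ iterations [5]. These steps depend on $\kappa$ alone, so one schedule serves the whole class. A directional method is governed by a product of noncommuting matrices, and the scalar Chebyshev argument does not apply to it.

Yang [1] optimised this product for a known Hessian and solved the resulting problem exactly in two dimensions. The same paper tested a prescribed Chebyshev-root profile, found no consistent benefit, and named reusable schedules as a topic for future work. The underlying question is whether *any* prescribed profile accelerates the directional method on all Hessians with given spectral bounds. We answer this question in every fixed dimension.

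### 1.1 Discrete-gradient method

An Itoh–Abe stage with coordinate $i$ and step $\tau>0$ replaces $x$ by $x+\alpha e_i$, where

$$V(x+\alpha e_i)-V(x)=-\alpha^2/\tau. \tag{1.1}$$

A nonzero solution is taken unless $\partial_iV(x)=0$. The objective therefore never increases, whatever the step [2, 3].

The coordinates are visited in the cyclic order $1,\dots,n$, and $n$ consecutive stages form a *sweep*. A block of $K$ sweeps is specified by a vector $\boldsymbol\tau\in(0,\infty)^{nK}$, which is the only design variable. On quadratics, the iteration is SOR with one relaxation parameter in $(0,2)$ for each stage [4].

### 1.2 Related work

Variable steps accelerate the full gradient method on quadratics [5] and beyond [6, 7]. For relaxation methods, the classical square-root rates require structure. Young [8] treated consistently ordered matrices, Golub and Varga [9] treated two-cyclic systems, and Fält and Giselsson [10] treated two subspaces. For arbitrary positive definite matrices, the standard SOR and cyclic coordinate descent estimates are linear in $\kappa$ [11, 12], as are the Itoh–Abe estimates in [3]. Momentum and polynomial extrapolation give faster methods [13, 14], but they change the update (1.1). We know of no earlier schedule that needs $o(\kappa)$ sweeps on all Hessians with spectrum in $[1/\kappa,1]$ in any dimension $n\ge3$.

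We take the block criterion and its multi-affine structure from [1]. Several other ideas are adapted from elsewhere. Enlarging a small angle by repeated reflections, and trying geometrically spaced repetition counts when the angle is unknown, come from amplitude amplification [15]. The pivoting follows rank-revealing factorisations [16]. The three-dimensional lower bound uses a special case of Bourgain's Hardy inequality for Sobolev spaces [17], which we prove directly. The higher-dimensional lower bound uses the selection of scales familiar from quantitative differentiation [18].

### 1.3 Contributions and organization

Let $K_n(\kappa)$ be the least number of sweeps in which one step vector halves the energy-norm error for every Hessian with spectrum in $[1/\kappa,1]$. For fixed $n$ and large $\kappa$, we prove the following.

| Dimension | Bound on $K_n(\kappa)$ |
|---|---|
| Every $n\ge2$ | At most $C_n\sqrt\kappa(\log\kappa)^{n-2}$ |
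| $n=3$ | Exact order $\sqrt\kappa\log\kappa$ |
| $n\ge3\cdot2^j-1$, $j\ge1$ | At least $c_n\sqrt\kappa(\log\kappa/\log\log\kappa)^{j/2}$ |

Thus the Chebyshev exponent $1/2$ is attained in every fixed dimension, whereas the Chebyshev order $\sqrt\kappa$ is attained only for $n=2$. The upper bound comes from an explicit schedule. We also show that, in fixed dimension, a Hessian model with a fixed relative error suffices to remove the logarithms.

Section 2 recalls the quadratic block, and Section 3 defines the minimax problem and the schedule. Section 4 states the results. Sections 5 and 6 discuss their scope and the remaining questions. The proofs are in Appendices A–D.

## 2 Preliminaries on quadratic blocks

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|x\|_H=(x^{\mathsf T}Hx)^{1/2}$. Put

$$q_i=H_{ii},\qquad u_i=H^{1/2}e_i/\sqrt{q_i},\qquad G=(\langle u_i,u_j\rangle)_{i,j}.$$

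The matrix $G$ is the diagonally scaled Hessian. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ are also those of $\sum_iu_iu_i^{\mathsf T}$, and $\lambda_1\ge1$.

Let $x_*$ be the minimiser. Solving (1.1) shows that a stage multiplies the transformed error $H^{1/2}(x-x_*)$ by

$$A_i(r)=I-(1-r)u_iu_i^{\mathsf T},\qquad r=\frac{1-\tau q_i/2}{1+\tau q_i/2}. \tag{2.1}$$

The worst-case energy-norm amplification of a block with $s$ stages is therefore [1, Section 3.1]

$$Q_H(\boldsymbol\tau)=\|A_{i_s}(r_s)\cdots A_{i_1}(r_1)\|.$$

Write $R_u=I-2uu^{\mathsf T}$ and $R_i=R_{u_i}$. The formal steps $\tau=0$ and $\tau=\infty$ give $I$ and $R_i$, independently of $q_i$. For $r,r'\in[-1,1]$,

$$A_i(r)=\tfrac{1+r}2I+\tfrac{1-r}2R_i,\qquad A_i(r)A_i(r')=A_i(rr'). \tag{2.2}$$

Every factor has norm at most one. Hence adding stages before or after a block cannot increase its amplification. By telescoping, changing the parameters from $r_t$ to $r'_t$ changes $Q_H$ by at most $\sum_t|r_t-r'_t|$.

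**Remark 2.1** Cyclic use of another basis $d_1,\dots,d_n$ is covered by replacing $H$ with $(d_i^{\mathsf T}Hd_j)$. The relaxed Kaczmarz method for a nonsingular square system also has the form (2.1), with $u_i$ the normalised rows.

## 3 Hessian-independent step-size design

### 3.1 The minimax problem

**Definition 3.1 (Uniform sweep count)** For a class $\mathcal H$ of positive definite matrices, $K(\mathcal H)$ is the least $K$ for which some $\boldsymbol\tau\in(0,\infty)^{nK}$ satisfies

$$Q_H(\boldsymbol\tau)\le\tfrac12\qquad\text{for all }H\in\mathcal H.$$

For $\kappa\ge2$, let

$$\mathcal H_n(\kappa)=\{H=H^{\mathsf T}\in\mathbb R^{n\times n}:\kappa^{-1}I\preceq H\preceq I\},\qquad K_n(\kappa)=K(\mathcal H_n(\kappa)).$$

For $1\le k<n$ and $\kappa_0\ge1$, let $\mathcal H_{n,k}(\kappa_0,\kappa)$ consist of those $H\in\mathcal H_n(\kappa)$ for which $G$ has at most $k$ eigenvalues below $1/\kappa_0$. Since $\lambda_1\ge1$,

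$$\mathcal H_n(\kappa)=\mathcal H_{n,n-1}(1,\kappa).$$

Every matrix in these classes satisfies $q_i\in[1/\kappa,1]$ and $\lambda_n\ge1/\kappa$.

### 3.2 Roots and plans

A *root* is a vector $\beta=Wu_i$, where $W$ is a product of the reflections $R_1,\dots,R_n$. If $W$ has $t$ factors, we say that $\beta$ has *cost* $2t+1$. The identity

$$WA_i(r)W^{-1}=I-(1-r)\beta\beta^{\mathsf T} \tag{3.1}$$

shows that coordinate stages can reflect or damp along any root. We seek $n$ roots of small cost that form a well-conditioned basis.

**Definition 3.2 (Plan)** Fix $k$ and put $m=n-k$. A *plan* consists of a permutation $\pi$ with $\pi(1)<\dots<\pi(m)$ and integers $j_1,\dots,j_k\ge0$. Set $\beta_i=u_{\pi(i)}$ for $i\le m$ and $\gamma_i^0=u_{\pi(i)}$ for $i>m$. For $l=1,\dots,k$, define

$$
\begin{aligned}
F_l&=R_{\beta_{m+l-1}}\cdots R_{\beta_1},\\
\gamma_i^{l}&=\big(R_{\gamma_i^{l-1}}F_l\big)^{2^{j_l}-1}\gamma_i^{l-1}\qquad(i\ge m+l),\\
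\beta_{m+l}&=\gamma_{m+l}^{l}.
\end{aligned}\tag{3.2}
$$

We write $J_l=j_1+\dots+j_l$.

Expanding (3.2) by means of (3.1) gives $\beta_i=W_iu_{\pi(i)}$. The sequence of indices in $W_i$ depends only on the plan and not on $H$. Level $l$ multiplies the largest cost by at most $2n(2^{j_l}-1)+1$. Consequently,

$$\operatorname{cost}(\beta_i)\le(2n)^l2^{J_l}\qquad(i\le m+l). \tag{3.3}$$

### 3.3 The schedule

An unsuitable plan cannot increase the error. We can therefore run several plans in succession without knowing which one is suitable.

**Algorithm 1 (Step vector generated by a list of plans)**

**Input:** A finite list of plans; a repetition count $N$; bounds $0<q_-\le q_i\le q_+$.

1. Put $d=1+\lceil\log_2(q_+/q_-)\rceil$.
2. For each plan, repeat the following $N$ times. For $i=1,\dots,n$:
   - apply the reflections of $W_i^{-1}$;
   - update coordinate $\pi(i)$ with the steps $2^h/q_+$, $h=0,\dots,d-1$;
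   - apply the reflections of $W_i$.
3. Give each operation its own sweep. Use the formal step $\infty$ for a reflection and the formal step $0$ at all unused coordinates. Let $s$ be the total number of stages.
4. Replace $0$ by $1/(4sq_+)$ and $\infty$ by $16s/q_-$.

**Output:** A vector of finite positive steps.

## 4 Main results

### 4.1 Acceleration from spectral bounds

**Theorem 4.1 (Hessian-independent acceleration)** *Let $1\le k<n$, $\kappa_0\ge1$, and $\kappa\ge2$. There is an exponent $a_k\le e^{ck}$, with $c$ absolute, such that*

$$K(\mathcal H_{n,k}(\kappa_0,\kappa))\le(2n\kappa_0)^{a_k}\sqrt\kappa\,(\log\kappa)^{k-1}.$$

*Algorithm 1 attains this bound with inputs depending only on $n,k,\kappa_0,\kappa$. In particular,*

$$K_n(\kappa)\le C_n\sqrt\kappa\,(\log\kappa)^{n-2}.$$

Repeating the block $\lceil\log_2(1/\varepsilon)\rceil$ times reduces the error by the factor $\varepsilon$. The proof, in Appendix B, rests on the following result of Appendix A. Here $\sigma(\beta_1,\dots,\beta_l)$ denotes the least singular value of the matrix with these columns.

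**Proposition 4.2 (Existence of a well-conditioned plan)** *Put $m=n-k$, $X=2n\kappa_0$, and $\nu=2\cdot22^k$. If $H\succ0$ and $\lambda_m\ge1/\kappa_0$, then some plan satisfies*

$$\sigma(\beta_1,\dots,\beta_n)\ge X^{-\nu}, \tag{4.1}$$

$$X^{-\nu}\le2^{J_l}\sqrt{\lambda_{m+l}}\le X^{\nu}\qquad(l=1,\dots,k). \tag{4.2}$$

### 4.2 Necessity of the logarithms

**Theorem 4.3 (Lower bounds)**

1. *For every $H\succ0$, a block of $K$ sweeps with $Q_H\le1/2$ has $K\ge1/(4\sqrt{n\lambda_n})$.*
2. *There is an absolute $c>0$ such that, for $n\ge3$ and all sufficiently large $\kappa$,*
$$K_n(\kappa)\ge K(\mathcal H_{n,2}(1,\kappa))\ge c\sqrt\kappa\log\kappa.$$
3. *If $j\ge1$ and $n\ge3\cdot2^j-1$, there is $c_n>0$ such that, for all sufficiently large $\kappa$ depending on $n$,*
$$K_n(\kappa)\ge c_n\sqrt\kappa\left(\frac{\log\kappa}{\log\log\kappa}\right)^{j/2}.$$

The proofs are in Appendices C and D. Together with Theorem 4.1, parts 1 and 2 give

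$$K_2(\kappa)\asymp\sqrt\kappa,\qquad K_3(\kappa)\asymp\sqrt\kappa\log\kappa.$$

Part 3 shows that no single power $b$ gives $K_n(\kappa)\le C_n\sqrt\kappa(\log\kappa)^b$ in all dimensions.

### 4.3 Design with an approximate Hessian

The perturbation bound in [1, Theorem 4.5] transfers a design with $s$ stages when the relative model error is $O(1/s)$. The schedules constructed here tolerate a relative error that is independent of the block length.

**Theorem 4.4 (A constant-factor model suffices)** *Let $B\succ0$ have unit diagonal, let $\Gamma\ge1$, and put $\mathcal H=\{H:\Gamma^{-1}B\preceq H\preceq\Gamma B\}$. Then*

$$\frac{1}{4\sqrt{n\lambda_{\min}(B)}}\le K(\mathcal H)\le\frac{C_{n,\Gamma}}{\sqrt{\lambda_{\min}(B)}}.$$

*The steps attaining the upper bound depend only on $n$, $\Gamma$, and the eigenvalues of $B$.*

### 4.4 Unknown conditioning and nonlinear objectives

**Corollary 4.5 (One infinite schedule)** *For each $n$ there is a sequence of positive steps with the following property. For every $\kappa\ge2$, $H\in\mathcal H_n(\kappa)$, and $K\ge1$, its first $K$ sweeps have amplification at most*

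$$2\exp\left(-\frac{c_nK}{\sqrt\kappa(\log\kappa)^n}\right).$$

**Corollary 4.6 (Asymptotic nonlinear rate)** *Let $V\in C^2(\mathbb R^n)$ be convex, with a minimiser $x_*$ such that $H_*=\nabla^2V(x_*)\in\mathcal H_n(\kappa)$. Repeat the block of Theorem 4.1 for $\mathcal H_n(\kappa)$, and let $x^j$ be the point after $j$ blocks. From every initial point, $x^j\to x_*$, and*

$$\|x^{j+1}-x_*\|_{H_*}\le\tfrac34\|x^j-x_*\|_{H_*}$$

*for all sufficiently large $j$.*

This iteration evaluates no Hessian and solves only the scalar equations (1.1). The three preceding results are proved in Appendix B.

## 5 Discussion

### 5.1 Why no ordering assumption is needed

Amplitude amplification reflects in a whole subspace. That operation is unavailable here, because a product of coordinate reflections rotates the subspace by unknown angles. Parity provides a substitute. A product of $l+1$ reflections of a real $l$-dimensional space always fixes a nonzero vector, whatever the angles. When one normal is tilted slightly out of that space, powers of the product rotate this vector steadily towards the new direction. The recursion (3.2) applies this observation once for each small eigenvalue.

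The Hessian enters only through a pivot order and the orders of magnitude of its eigenvalues. The logarithms in Theorem 4.1 count the possible magnitudes of the $k-1$ intermediate eigenvalues. Theorems 4.3 and 4.4 show that ignorance of these magnitudes has a real cost.

### 5.2 Scope of the bounds

The theorems describe the dependence on $\kappa$. Our bound for $C_n$ is doubly exponential in $n$, and Algorithm 1 is not proposed as a practical solver. Most of its relaxation parameters are close to $0$ or $2$, so they do not remain in a fixed box $|r|\le\eta<1$ as $\kappa$ grows. Corollary 4.6 does not bound the time needed to reach the local regime.

## 6 Conclusions and perspectives

In each fixed dimension, prescribed positive steps give the cyclic Itoh–Abe method the Chebyshev rate on all positive definite quadratics, up to a power of $\log\kappa$. The optimal power is zero for $n=2$, one for $n=3$, and unbounded as $n$ grows.

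We have not determined this power for $n\ge4$. For large $n$, it lies between approximately $\frac12\log_2n$ and $n-2$. The best dependence of the constant on $n$ also remains open.

## Appendix A Construction of a well-conditioned plan

### A.1 Elementary estimates

Part 2 of the next lemma is a version of [1, Proposition B.2].

**Lemma A.1** *Let $\beta_1,\dots,\beta_l$ be unit vectors with span $U$, and suppose that $\sigma(\beta_1,\dots,\beta_l)\ge\sigma>0$.*

1. *The product $F=R_{\beta_l}\cdots R_{\beta_1}$ satisfies $|x|\le l\sigma^{-2}|x-Fx|$ for $x\in U$.*
2. *If $|r_i|\le1/3$, the ordered product of the matrices $I-(1-r_i)\beta_i\beta_i^{\mathsf T}$ has squared norm at most $1-2\sigma^2/(9l^2)$ on $U$.*
3. *If $|\gamma|=1$ and $\operatorname{dist}(\gamma,U)\ge\theta>0$, then $\sigma(\beta_1,\dots,\beta_l,\gamma)\ge\sigma\theta/3$.*

*Proof* For $r_i\in[-1,1]$ and $x_0=x\in U$, put $c_i=\langle\beta_i,x_{i-1}\rangle$ and $x_i=x_{i-1}-(1-r_i)c_i\beta_i$. Then

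$$|\langle\beta_i,x\rangle|\le2\sum_{h\le i}|c_h|\le2\sqrt l\,|c|,$$

so $\sigma|x|\le2l|c|$. If all $r_i=-1$, then $|x-Fx|=2|\sum_ic_i\beta_i|\ge2\sigma|c|$, which proves part 1. Part 2 follows from

$$|x|^2-|x_l|^2=\sum_i(1-r_i^2)c_i^2\ge\tfrac89|c|^2.$$

For part 3, let $y=\sum_ic_i\beta_i+t\gamma$. Then $|t|\le|y|/\theta$ and $\sigma|c|\le|y|+|t|\le2|y|/\theta$. Since $\sigma\le1$, we obtain $|c|^2+t^2\le5|y|^2/(\sigma\theta)^2$. □

### A.2 Amplification with unknown angles

**Lemma A.2 (Amplification)** *Let $F$ be orthogonal and equal to the identity on $U^\perp$. Suppose that $I-F$ is invertible on $U$, with inverse of norm at most $\Lambda$, where $\Lambda\ge1$. Let $\gamma=w+\theta v$ be a unit vector, where $w\in U$, $v\in U^\perp$, $|v|=1$, and $\theta>0$. If the integer $M$ satisfies*

$$M\ge8\Lambda^3,\qquad M\theta\le\frac1{32\Lambda^2},$$

*then*

$$(R_\gamma F)^M\gamma\in a\gamma+U\qquad\text{with}\qquad a\ge\frac{2M+1}{16\Lambda^2}.$$

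*Proof* **Step 1: an exact formula.** Put $T=R_\gamma F$. The space $U+\mathbb Rv$ is invariant under $T$, and $Tv=v-2\theta\gamma$. Hence

$$T^{-M}v=v+2\theta\sum_{j=1}^MT^{-j}\gamma.$$

Taking the inner product with $\gamma$ gives $\langle v,T^M\gamma\rangle=a\theta$, where

$$a=\sum_{j=-M}^M\langle\gamma,T^j\gamma\rangle.$$

Thus $T^M\gamma-a\gamma\in U$.

**Step 2: removal of the tilt.** Put $\hat w=w/|w|$ and $T_0=R_{\hat w}F$. We have $\|T-T_0\|=2\theta$ and $|\gamma-\hat w|\le\sqrt2\theta$. Therefore

$$|\langle\gamma,T^j\gamma\rangle-\langle\hat w,T_0^j\hat w\rangle|\le(2|j|+3)\theta.$$

Since $M\ge8$, the sum $a_0=\sum_{|j|\le M}\langle\hat w,T_0^j\hat w\rangle$ satisfies

$$|a-a_0|\le(2M+1)\,2M\theta\le\frac{2M+1}{16\Lambda^2}. \tag{A1}$$

**Step 3: the fixed vector.** Define $y,z\in U$ by $y-Fy=\hat w$ and $z-Fz=y$. Then $1/2\le|y|\le\Lambda$ and $|z|\le\Lambda|y|$. The equality $|y-\hat w|=|Fy|=|y|$ gives $\langle y,\hat w\rangle=1/2$. It follows that

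$$T_0y=R_{\hat w}(y-\hat w)=y.$$

Moreover,

$$\langle\hat w,Fz\rangle=\langle y-Fy,Fz\rangle=\langle y,Fz-z\rangle=-|y|^2.$$

Hence $T_0z=z-y+2|y|^2\hat w$, that is,

$$\hat w=\frac{y+(T_0-I)z}{2|y|^2}.$$

Substituting this expression for the second occurrence of $\hat w$ in $a_0$ and telescoping gives

$$a_0\ge\frac{2M+1}{4|y|^2}-\frac{|z|}{|y|^2}\ge\frac{2M+1}{4\Lambda^2}-2\Lambda\ge\frac{2M+1}{8\Lambda^2}.$$

Together with (A1), this proves the lemma. □

### A.3 Proof of Proposition 4.2

Put $\sigma_l=X^{-22^l}$ and $\Lambda_l=n\sigma_{l-1}^{-2}$. Note that $\sigma_l\le\min\{1/4,1/n\}$.

**Step 1: the initial columns.** Let $Y\in\mathbb R^{m\times n}$ contain the coordinates of the $u_i$ along the first $m$ left singular vectors of $\mathbf U=[u_1,\dots,u_n]$. Its least singular value is $\sqrt{\lambda_m}$. Choose an $m\times m$ submatrix $Y_0$ with largest absolute determinant. By Cramer's rule, $Y=Y_0Z$ with all entries of $Z$ in $[-1,1]$, so $\|Z\|\le n$. The corresponding columns $\beta_1,\dots,\beta_m$ of $\mathbf U$ therefore satisfy

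$$\sigma(\beta_1,\dots,\beta_m)\ge\sqrt{\lambda_m}/n\ge\sigma_0.$$

**Step 2: induction over the levels.** We choose $\pi(m+l)$ and $j_l$ successively. This is legitimate because the root associated with an unused index does not depend on the order of the unused indices.

Let $U_l=\operatorname{span}\{u_{\pi(i)}:i\le m+l\}$. Suppose that $\beta_1,\dots,\beta_{m+l-1}$ span $U_{l-1}$ and have least singular value at least $\sigma_{l-1}$. Suppose also that each remaining $\gamma_i^{l-1}$ is a positive multiple of $u_{\pi(i)}$ modulo $U_{l-1}$. Both assumptions hold for $l=1$. By Lemma A.1, $F_l$ satisfies the hypothesis of Lemma A.2 with $U=U_{l-1}$ and $\Lambda=\Lambda_l$.

Let $\theta>0$ be the largest distance of a remaining root from $U_{l-1}$, and give that root the position $m+l$. If $\theta>2^{-10}\Lambda_l^{-5}$, set $j_l=0$. Otherwise, let $j_l$ be the largest integer with $2^{j_l}\theta\le1/(32\Lambda_l^2)$. In the latter case,

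$$2^{j_l}\theta>\frac1{64\Lambda_l^2},\qquad 2^{j_l}>16\Lambda_l^3,$$

so Lemma A.2 applies to every remaining root with $M=2^{j_l}-1$.

In both cases, each remaining root is multiplied modulo $U_{l-1}$ by a factor of at least $2^{j_l}/(16\Lambda_l^2)$, and

$$\operatorname{dist}(\beta_{m+l},U_{l-1})\ge2^{-10}\Lambda_l^{-5}.$$

Part 3 of Lemma A.1 gives

$$\sigma(\beta_1,\dots,\beta_{m+l})\ge\frac{\sigma_{l-1}^{11}}{3072\,n^5}\ge\sigma_{l-1}^{22}=\sigma_l.$$

This completes the induction and proves (4.1).

**Step 3: comparison with the eigenvalues.** For $i\ge m+l$, Step 2 gives $\gamma_i^l\in\alpha_iu_{\pi(i)}+U_{l-1}$, where

$$\alpha_i\ge2^{J_l}\prod_{h\le l}(16\Lambda_h^2)^{-1}\ge2^{J_l}\prod_{h\le l}\sigma_{h-1}^8\ge2^{J_l}X^{-22^l/2}.$$

Since $|\gamma_i^l|=1$, we have $\operatorname{dist}(u_{\pi(i)},U_{l-1})\le1/\alpha_i$. The Courant–Fischer theorem gives

$$\lambda_{m+l}\le\sum_i\operatorname{dist}(u_i,U_{l-1})^2\le n\,4^{-J_l}X^{22^l},$$

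which implies the upper bound in (4.2).

Each reflection adds to a unit vector a multiple of one $u_i$, with coefficient at most $2$ in absolute value. A root of cost $\ell$ is thus a combination of the $u_i$ whose coefficients have absolute sum at most $\ell$. By (3.3),

$$[\beta_1,\dots,\beta_{m+l}]=\mathbf UZ',\qquad\|Z'\|\le\sqrt n\,(2n)^l2^{J_l}.$$

Comparing singular values of index $m+l$ yields $\sigma_l\le\sqrt{\lambda_{m+l}}\,\|Z'\|$. This implies the lower bound in (4.2). □

## Appendix B Schedules and convergence

**Lemma B.1 (From a plan to a contraction)** *Take $N=\lceil14n^2X^{2\nu}\rceil$ in Algorithm 1. If $q_i\in[q_-,q_+]$ for all $i$ and the list contains a plan satisfying (4.1), then $Q_H\le1/2$. The number of sweeps is at most*

$$Nn\sum_{\mathrm{plans}}\big((2n)^k2^{J_k}+d\big). \tag{B1}$$

*Proof* The count follows from (3.3). Among the $d$ damping steps at coordinate $i$, one has $\tau q_i\in[1,2]$, and hence $r\in[0,1/3]$. By (2.2), these steps together apply $A_i(\rho)$ with $|\rho|\le1/3$.

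Consider the block before step 4. By (3.1) and Lemma A.1, the $N$ repetitions of a plan satisfying (4.1) have squared norm at most

$$\left(1-\frac{2X^{-2\nu}}{9n^2}\right)^N\le e^{-28/9}<\frac1{16}.$$

All other factors are nonexpansive, so this block has norm at most $1/4$. From (2.1), $1-r\le\tau q_i$ and $1+r\le4/(\tau q_i)$. Step 4 therefore changes each parameter by at most $1/(4s)$, and the norm by at most $1/4$. □

*Proof of Theorem 4.1* Take $q_-=1/\kappa$ and $q_+=1$, and list all plans with

$$J_k\le J:=\lfloor\log_2(X^\nu\sqrt\kappa)\rfloor.$$

For each $H$ in the class, Proposition 4.2 and $\lambda_n\ge1/\kappa$ show that the list contains a plan satisfying (4.1).

There are at most $n^k(J+1)^{k-1}$ plans with a given value of $J_k$. Summing the geometric series in (B1) bounds the number of sweeps by

$$Nn^{k+1}(J+1)^{k-1}\big((2n)^k2^{J+1}+d(J+1)\big).$$

Here $2^J\le X^\nu\sqrt\kappa$, $J+1\le3\nu X\log\kappa$, and $d\le5\log\kappa$. Since $(\log\kappa)^2=O(\sqrt\kappa)$ and $X\ge4$, the bound is at most $X^{O(\nu)}\sqrt\kappa(\log\kappa)^{k-1}$. □

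*Proof of Theorem 4.4* The lower bound is Theorem 4.3(1) applied to $B$. For $H\in\mathcal H$, we have $q_i\in[\Gamma^{-1},\Gamma]$. The Courant–Fischer theorem then gives

$$\Gamma^{-2}\lambda_i(B)\le\lambda_i\le\Gamma^2\lambda_i(B).$$

Take $k=n-1$ and $\kappa_0=1$, and list the plans satisfying

$$\Gamma^{-1}X^{-\nu}\le2^{J_l}\sqrt{\lambda_{l+1}(B)}\le\Gamma X^\nu\qquad(l=1,\dots,n-1).$$

This list contains the plan of Proposition 4.2. Its size and the value of $d$ are bounded in terms of $n$ and $\Gamma$. Every listed plan has $2^{J_k}\le\Gamma X^\nu/\sqrt{\lambda_{\min}(B)}$. Now apply Lemma B.1. □

*Proof of Corollary 4.5* For $j\ge1$, let $L_j$ be the number of sweeps in the block for $\mathcal H_n(2^j)$. In epoch $e=0,1,\dots$, run this block $\lfloor2^e/(j^2L_j)\rfloor$ times for each $j$. Epochs $0,\dots,e$ use fewer than $2^{e+2}$ sweeps in total. After $K\ge4$ sweeps, an epoch with $2^e>K/8$ has therefore been completed. With $j=\lceil\log_2\kappa\rceil$, the amplification is at most

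$$2^{-\lfloor K/(8j^2L_j)\rfloor}.$$

This bound is trivial for $K<4$. Finally, $j^2L_j\le C'_n\sqrt\kappa(\log\kappa)^n$. □

*Proof of Corollary 4.6* Convexity and $H_*\succ0$ imply that the minimiser is unique and that the sublevel sets are compact. We use three results from [1].

- For a convex $C^1$ objective, each stage is uniquely defined (Proposition B.1).
- If the sublevel sets are also compact and the minimiser is unique, cyclic coordinate stages converge to it whenever the steps are bounded above and away from zero (Theorem E.1).
- For a $C^2$ objective with $H_*\succ0$, the block map fixes $x_*$, and its derivative there is the quadratic block matrix for $H_*$ (Theorem 4.7).

A periodic schedule satisfies the step bounds, so $x^j\to x_*$. The derivative of the block map has $H_*$-norm at most $1/2$, which gives the stated estimate near $x_*$. □

## Appendix C Lower bounds in low dimensions

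### C.1 Proof of Theorem 4.3(1)

Let $S$ be the block product, and let $z$ be a unit eigenvector of $\sum_iu_iu_i^{\mathsf T}$ with eigenvalue $\lambda_n$. Telescoping and nonexpansiveness give

$$\tfrac12\le|Sz-z|\le2K\sum_i|\langle u_i,z\rangle|\le2K\sqrt{n\lambda_n}.\qquad\square$$

Taking $n=2$, $H=G/2$, and $\lambda_2=2/\kappa$ gives $K_2(\kappa)\ge\sqrt\kappa/8$.

### C.2 Reduction to reflections

Fix a step vector with $s$ stages, and consider Hessians that all have the same diagonal. The parameters $r_t$ are then the same for all of them. Independently at each stage, keep the coordinate index with probability $(1-r_t)/2$, and otherwise replace it by $0$. Put $R_0=I$.

This defines a random word $i_1,\dots,i_s$ whose law does not depend on the Hessian. By (2.2), $S^{\mathsf T}=\mathbb E\,W$, where $W=R_{i_1}\cdots R_{i_s}$. Consequently, $Q_H\le1/2$ implies

$$\mathbb E\,|Wz-z|\ge\tfrac12\qquad\text{for every unit vector }z. \tag{C1}$$

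We may use any unit vectors $u_i$ with Gram matrix $G$, since any two such families are related by an isometry.

### C.3 Proof of Theorem 4.3(2)

All constants in this subsection are absolute.

**Step 1: the Hessians.** Put $\delta=12/\sqrt\kappa$, assumed small, and

$$\Omega=\{\xi\in\mathbb R^2:\sqrt\delta\le\xi_1\le1,\ \xi_1/2\le\xi_2\le\xi_1\}.$$

For $\xi\in\Omega$, define

$$u_1=(1,0,0),\quad u_2=(\cos\xi_1,\sin\xi_1,0),\quad u_3=(\cos\delta\cos\xi_2,\cos\delta\sin\xi_2,\sin\delta).$$

Their determinant is $\sin\xi_1\sin\delta\ge\xi_1\delta/2$, and their pairwise cross products have norm at most $2\xi_1$. By Cramer's rule, their Gram matrix $G_3$ satisfies $G_3\succeq(\delta^2/48)I$. Hence

$$H=\tfrac13(G_3\oplus I_{n-3})\in\mathcal H_{n,2}(1,\kappa).$$

Only the $s=3K$ stages in the first three coordinates act on this three-dimensional space. Take $z=(0,0,1)$, and let $\xi$ be random with density proportional to $\xi_1^{-2}$. The normalising constant is

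$$\int_\Omega\xi_1^{-2}\,d\xi=\tfrac14\log(1/\delta).$$

**Step 2: a word as a planar path.** Consider a word $W=R_{i_1}\cdots R_{i_p}$ in the letters $1,2,3$, with $p\le T:=\lceil\delta^{-1/2}\rceil$. Telescoping gives

$$Wz-z=-2\sin\delta\sum_{t:\,i_t=3}R_{i_1}\cdots R_{i_{t-1}}u_3.$$

Setting $\delta=0$ in the summand of index $t$ changes it by at most $(2t-1)\delta$. Thus

$$|Wz-z|\le2\delta|f(\xi)|+2\delta^2T^2, \tag{C2}$$

where $f(\xi)$ is the sum with $\delta=0$, regarded as a complex number.

Put $a_1=(0,0)$, $a_2=(1,0)$, and $a_3=(0,1)$. The planar reflection with index $h$ is $\zeta\mapsto-e^{2\mathrm i\xi\cdot a_h}\bar\zeta$. Let $P$ be the polygonal path with vertices

$$P_0=0,\qquad P_t=P_{t-1}+2(-1)^{t-1}a_{i_t}.$$

Composing the reflections gives

$$f(\xi)=\sum_{t:\,i_t=3}(-1)^{t-1}e^{\mathrm i\xi\cdot(P_{t-1}+P_t)/2}=\frac{\xi_2}{2\sin\xi_2}\int_Pe^{\mathrm i\xi\cdot x}\,dx_2.$$

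The prefactor is at most one.

Close $P$ by a horizontal and a vertical segment. This changes the integral by at most $2/\xi_2\le4/\xi_1$. The closed lattice path has length at most $4T$. It splits into retraced edges, which contribute nothing, and simple loops of total length at most $4T$. If $E_b$ are the interiors of these loops, Green's theorem yields

$$|f(\xi)|\le\frac4{\xi_1}+\xi_1\sum_b|\widehat{1}_{E_b}(\xi)|,\qquad\widehat 1_E(\xi)=\int_Ee^{\mathrm i\xi\cdot x}\,dx. \tag{C3}$$

**Step 3: a Hardy inequality.** We show that the interior $E$ of a simple loop of length $\ell$ satisfies

$$\int_\Omega|\widehat1_E(\xi)|\,\frac{d\xi}{\xi_1}\le C\ell. \tag{C4}$$

For dyadic $\rho$, let $\Omega_\rho=\Omega\cap\{\rho/2<\xi_1\le\rho\}$. Its area is at most $\rho^2$, so its contribution to (C4) is at most $2\|\widehat1_E\|_{L^2(\Omega_\rho)}$. This norm is at most $\rho\ell^2$, because $E$ has area at most $\ell^2$.

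For $h=(1/\rho,0)$, we have $|e^{\mathrm i\xi\cdot h}-1|\ge2\sin(1/4)$ on $\Omega_\rho$. Plancherel's theorem gives the second bound

$$\|\widehat1_E\|_{L^2(\Omega_\rho)}\le C\|1_E(\cdot+h)-1_E\|_{L^2}\le C\sqrt{\ell/\rho}.$$

Use the first bound for $\rho\le1/\ell$ and the second for $\rho>1/\ell$. Summing the two geometric series proves (C4).

**Step 4: averaging.** By (C3) and (C4),

$$\int_\Omega|f(\xi)|\,\xi_1^{-2}\,d\xi\le2\delta^{-1/2}+CT\le CT.$$

Since $\delta T\le2\sqrt\delta$, (C2) gives

$$\mathbb E_\xi|Wz-z|\le\frac{C\delta T}{\log(1/\delta)}.$$

Split the random word of Section C.2 into $\lceil s/T\rceil$ pieces of length at most $T$, and delete the letters $0$. The displacement $|Wz-z|$ is subadditive over products of orthogonal matrices. Averaging (C1) over $\xi$ therefore gives

$$\frac12\le\frac{C\delta(s+T)}{\log(1/\delta)}.$$

For small $\delta$, this implies $s\ge c\,\delta^{-1}\log(1/\delta)$. □

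## Appendix D Lower bounds in higher dimensions

In this appendix, $C$, $c$, and the constants in $O(\cdot)$ depend only on $n$. All Hessians have diagonal entries $1/n$, so the random word of Section C.2 has a fixed law. We enlarge a family of $n$ vectors by several dimensions at a time, choosing each new scale so that the word makes little progress there.

### D.1 Velocities and extensions

Let $w=(w_1,\dots,w_n)$ be unit vectors spanning $\mathbb R^m$. Let $\mathbf W\in\mathbb R^{n\times m}$ have rows $w_i^{\mathsf T}$, and denote its least singular value by $\sigma(w)$. With $w_0=0$ and $e_0=0$, put

$$W_t=R_{w_{i_1}}\cdots R_{w_{i_t}},\qquad v_t=W_{t-1}w_{i_t}e_{i_t}^{\mathsf T}\in\mathbb R^{m\times n}.$$

Then $|v_t|\le1$. For $T\mid s$, divide $\{1,\dots,s\}$ into consecutive intervals of length $T$. Let $\bar v_t^{(T)}$ be the mean of $v$ on the interval containing $t$, and define

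$$\mathcal E(w,T)=\mathbb E\,\frac1s\sum_t|\bar v_t^{(T)}|^2\in[0,1].$$

Averaging is an orthogonal projection. Thus, for $T\mid T'\mid s$,

$$\mathcal E(w,T)-\mathcal E(w,T')=\mathbb E\,\frac1s\sum_t|\bar v_t^{(T)}-\bar v_t^{(T')}|^2\ge0. \tag{D1}$$

Let $0<\epsilon\le1$, and let $\Xi\in\mathbb R^{n\times m'}$ have rows $\xi_i^{\mathsf T}$, with $|\Xi|\le C$. The corresponding *extension* of $w$ is

$$w_i'=c_i(w_i,\epsilon\xi_i)\in\mathbb R^{m+m'},\qquad c_i=(1+\epsilon^2|\xi_i|^2)^{-1/2}.$$

Primes denote quantities computed for $w'$, and we set $c_0=1$. Let $\iota$ and $\iota'$ be the inclusions of $\mathbb R^m$ and $\mathbb R^{m'}$, and put $Z_t=W_t'(W_t\oplus I)^{-1}$. The matrices $Z_t$ are orthogonal. Since $|w_i'-\iota w_i|\le C\epsilon$,

$$\|Z_t-Z_{t-1}\|\le C\epsilon,\qquad v_t'=Z_{t-1}\iota v_t+O(\epsilon). \tag{D2}$$

The formula for a reflection also gives

$$(W_t'-W_{t-1}')\iota'=-2\epsilon c_{i_t}v_t'\Xi,\qquad c_{i_t}=1+O(\epsilon^2). \tag{D3}$$

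**Lemma D.1 (One extension)** *Suppose that $2m+2\le n$. Let $L\ge2$ and $T\ge1$ be integers with $L^2T\mid s$, and put $\epsilon=1/(LT)$. There is an extension $w'$ with $m'=m+2$ such that*

$$\sigma(w')\ge c\min\{\sigma(w),\epsilon\},$$

$$\mathcal E(w',L^2T)\le C\big(\mathcal E(w,T)-\mathcal E(w,L^2T)+L^{-2}\big).$$

*Proof* **Step 1: conditioning.** Let $\Xi$ have independent standard Gaussian entries, independent of the word. Let $\Pi$ be the orthogonal projection onto the complement of the column space of $\mathbf W$. This complement has dimension $n-m\ge m'$. For suitable constants, the event

$$\mathcal G=\{|\Xi|\le C,\ |\Pi\Xi y|\ge c|y|\text{ for all }y\}$$

has probability at least $1/2$. On $\mathcal G$, any vector $p=\mathbf Wx+\epsilon\Xi y$ satisfies

$$c\epsilon|y|\le|p|,\qquad\sigma(w)|x|\le|p|+C\epsilon|y|\le C|p|.$$

Since the $c_i$ are bounded below, the first assertion holds on $\mathcal G$.

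**Step 2: one interval.** Fix the word, $\Xi\in\mathcal G$, and an interval $\mathcal I$ of the partition of length $L^2T$. Let $a$ and $b$ be the means of $v'$ and $v$ on $\mathcal I$. Let $\eta^2$ be the mean of $|\bar v_t^{(T)}-b|^2$ on $\mathcal I$.

By (D2), $Z_t$ varies by at most $C/L$ on each subinterval of length $T$. Replacing $v_t$ by $\bar v_t^{(T)}$ in the mean of $Z_{t-1}\iota v_t$ therefore causes an error of at most $C/L$. If $\bar Z$ is the mean of $Z_{t-1}\iota$ on $\mathcal I$, it follows that

$$a=\bar Zb+\Delta,\qquad|\Delta|\le\eta+C/L.$$

Summing (D3) over $\mathcal I$, and using the orthogonality of $W_t'$, gives

$$|a\Xi|\le\frac{C}{\epsilon L^2T}+C\epsilon^2\le\frac CL.$$

The matrix $b$ has $m$ rows and does not depend on $\Xi$. Choose $Y\in\mathbb R^{n\times m}$, depending only on $b$, with orthonormal columns and $b=bYY^{\mathsf T}$. Then $D=Y^{\mathsf T}\Xi$ is a standard Gaussian $m\times(m+2)$ matrix. Almost surely its pseudoinverse satisfies $DD^+=I$, so $b=b\,\Xi D^+Y^{\mathsf T}$. Consequently,

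$$a=\Delta+(a-\Delta)\Xi D^+Y^{\mathsf T},$$

and hence

$$|a|\le C(\eta+L^{-1})(1+|D^+|).$$

**Step 3: averaging.** For a standard Gaussian $m\times m'$ matrix $D$ with $m'\ge m+2$, the inverse Wishart mean is $\mathbb E(DD^{\mathsf T})^{-1}=I/(m'-m-1)$ [19]. Thus $\mathbb E|D^+|^2=m$. Since $\eta$ does not depend on $\Xi$,

$$\mathbb E_\Xi\big[1_{\mathcal G}|a|^2\big]\le C(\eta^2+L^{-2}).$$

Average over the intervals and the word, and use (D1). As $\mathcal G$ has probability at least $1/2$, some $\Xi\in\mathcal G$ satisfies the second assertion. □

### D.2 Proof of Theorem 4.3(3)

Put $\delta=2\sqrt{n/\kappa}$ and $L=\lceil(\log\kappa)^j\rceil$. Let $N$ be the largest integer such that

$$T_*:=L^{2jN}\le\delta^{-1/2}.$$

For large $\kappa$, we have $c\log\kappa/\log\log\kappa\le N\le\log\kappa$. In particular, $L^{-2}\le N^{-j}$. Append fewer than $T_*$ letters $0$ to the word so that its length $s$ is a multiple of $T_*$.

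**Step 1: selection of the scales.** Start with $m_0=1$, $w_i^{(0)}=1$, and $T_0=1$. Suppose that $w^{(l-1)}$ and $T_{l-1}$ have been chosen. The differences (D1) for the $N$ pairs

$$(T,L^2T),\qquad T=L^{2h}T_{l-1},\quad h=0,\dots,N-1,$$

sum to at most $\mathcal E(w^{(l-1)},T_{l-1})$. Choose a pair with the smallest difference, apply Lemma D.1, and set $T_l=L^2T$. This gives a family $w^{(l)}$ in dimension $m_l=2m_{l-1}+2$, with

$$\mathcal E(w^{(l)},T_l)\le C\big(\mathcal E(w^{(l-1)},T_{l-1})/N+L^{-2}\big).$$

All lengths used are powers of $L$ not exceeding $T_*$, so they divide $s$. Also, $m_j=3\cdot2^j-2<n$, so the dimension condition of the lemma holds at each of the $j$ steps. The final family $w=w^{(j)}$ satisfies

$$\mathcal E(w,T_j)\le CN^{-j},\qquad\sigma(w)\ge c/T_*\ge c\sqrt\delta.$$

**Step 2: the Hessian.** Extend $w$ once more with $\epsilon=\delta$. Take the columns of $\Xi$ to be an orthonormal basis of the complement of the column space of $\mathbf W$. For large $\kappa$, the square matrix $[\mathbf W,\delta\Xi]$ has least singular value $\delta$, and $c_i\ge1/2$. The Gram matrix $G$ of the extended family therefore satisfies

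$$(\delta^2/4)I\preceq G\preceq nI.$$

Hence $H=G/n$ belongs to $\mathcal H_n(\kappa)$ and has diagonal entries $1/n$.

**Step 3: the displacement.** On each interval of length $T_j$, (D2) shows that the norm of the mean of $v'$ is at most the norm of the mean of $v$ plus $C\delta T_j$. Sum (D3) over all stages and apply the Cauchy–Schwarz inequality. This gives

$$\mathbb E\,|(W_s'-I)\iota'|\le C\delta s\Big(\sqrt{\mathcal E(w,T_j)}+\delta T_j\Big)\le C\delta sN^{-j/2},$$

where the last step uses $\delta T_j\le\sqrt\delta$.

If the step vector satisfies $Q_H\le1/2$, then (C1), applied to a unit vector in the range of $\iota'$, bounds the left side below by $1/2$. Thus $s\ge c\,\delta^{-1}N^{j/2}$. Since $s\le nK+\delta^{-1/2}$, we conclude that

$$K\ge c\sqrt\kappa\left(\frac{\log\kappa}{\log\log\kappa}\right)^{j/2}$$

for all sufficiently large $\kappa$. □
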